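# Anytime Feasibility with Delayed, Corrupted and Partial Constraint Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online convex optimization in $\mathbb R^d$ with unknown convex constraints that must hold in every round and are observed only at the played actions. With immediate and exact feedback, Polyak feasibility steps are known to give $O(\sqrt T)$ regret. We let the feedback arrive $\tau$ rounds late, be arbitrarily wrong in $C$ rounds, and cover only one of $m$ constraints per round. Verifying an action then takes about $b=m(C+1)$ plays and $a=b+\tau$ rounds, and slowing down the known method gives regret of order $\sqrt{aT}$. We show that the true price is additive, and we determine it. For a fixed condition number, the minimax regret with no violation against an adaptive adversary is

$$\tilde\Theta\Big(\sqrt T+\min\big\{\sqrt{aT},\ ad+\sqrt{ab}\,d^{5/4}\big\}\Big).$$

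Thus, over long horizons, a long delay costs $\tau d$, corruptions cost $Cd^{5/4}$, and partial feedback costs $md^{5/4}$. The lower bound covers randomized players when the adversary may settle on the constraints in hindsight, and deterministic players when the constraints are fixed in advance.

## 1 Introduction

In online convex optimization (OCO), a player picks actions $x_1,\dots,x_T\in\mathbb R^d$ one at a time and pays $f_t(x_t)$, where the convex costs come from an adversary (Zinkevich, 2003). Performance on an action set $\mathcal X$ is measured by

$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^T f_t(x).$$

Mahdavi et al. (2012) asked what is possible when $\mathcal X=\{x:g(x)\le0\}$ and the player sees only the value and a subgradient of $g$ at its own actions. Early algorithms satisfied the constraint on average. Hutchinson and Alizadeh (2025) showed that, given a strictly feasible point, the same feedback allows $O(\sqrt T)$ regret with $g(x_t)\le0$ in every round.

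Their method corrects each step with a fresh and accurate measurement of all the constraints. In safety-critical uses this is a strong requirement: harm shows up late, sensors fail, and few constraints can be tested at once. One remedy is to hold each action until it has been verified. If verification takes $a$ rounds, this multiplies the regret by $\sqrt a$. Such a factor looks natural, since it is unavoidable when the *costs* are delayed, even in one dimension.

We show that the factor can be removed. Suppose that constraint reports are up to $\tau$ rounds late, that $C$ of them are false, and that each concerns one of $m$ constraints. Put

$$b=m(C+1),\qquad a=b+\tau,\qquad \Gamma=ad+\sqrt{ab}\,d^{5/4},$$

and let $\kappa$ be the condition number defined in Section 2. Our algorithm never violates a constraint and has expected regret $7\sqrt T+\tilde O(\kappa\Gamma)$. The leading term is free of $\tau,C,m,d$ and $\kappa$. We also prove that the overhead $\kappa\Gamma$, including the exponent $5/4$, is optimal up to logarithms. Table 1 gives the comparison.

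**Table 1.** Regret for $G_f=R=1$. The last three rows are new.

| Reference | Constraint feedback | Regret | Feasibility |
|---|---|---|---|
| Yu et al. (2017) | immediate | $O(\sqrt T)$ for fixed $\kappa$ | on average |
| Hutchinson and Alizadeh (2025) | immediate, exact | $\mathrm{poly}(\kappa)\sqrt T$ | every round |
| The same, slowed down (Appendix A) | $(\tau,C,m)$ | $\mathrm{poly}(\kappa)\sqrt{aT}$ | every round |
| Theorem 1 | $(\tau,C,m)$ | $7\sqrt T+\tilde O(\kappa\Gamma)$ | every round |
| Theorem 2 (deterministic) | $(\tau,C,m)$ | $7\sqrt T+\tilde O(\kappa(ad+bd^{3/2}))$ | every round |
| Theorem 3 (lower bound) | $(\tau,C,m)$ | $\tilde\Omega(\min\{T,\sqrt{\kappa aT},\kappa\Gamma\})$ | every round |

### 1.1 Related Work

#### 1.1.1 Constrained OCO

The closest work is Hutchinson and Alizadeh (2025), whose analysis was made data-dependent by Zhang (2026). Feasibility in every round under statistical noise has been studied for linear constraints (Chaudhary and Kalathil, 2022; Hutchinson et al., 2024) and through the eluder dimension (Sridharan and Yoo, 2024). Aggarwal (2026a) treats noisy constraint values when violations are allowed. We know of no earlier minimax rate for feasibility in every round with late or adversarially false reports.

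#### 1.1.2 Delays, Corruptions and Limited Oracles

Delayed costs force regret of order $\sqrt{\tau T}$ (Weinberger and Ordentlich, 2002). Additive penalties for delay or corruption are known when costs are stochastic (Joulani et al., 2013; Lykouris et al., 2018), whereas ours are adversarial. Our corruption model is that of searching with lies (Rivest et al., 1980). Nedić (2011) uses one constraint per step offline, with infeasible iterates.

Mhammedi (2024) moves the asphericity of $\mathcal X$ into an additive term next to $\tilde O(\sqrt{dT})$, using an exact separation oracle at arbitrary points. Aggarwal (2026b) and Weibel et al. (2026) prove high-dimensional lower bounds for linear optimization oracles.

#### 1.1.3 Techniques

The algorithm combines continuous exponential weights (Hazan et al., 2007) with cuts near the centroid (Bertsimas and Vempala, 2004). Its safe line search is sphere tracing (Hart, 1996). Paying for restarts with negative regret is an idea from bandit convex optimization (Hazan and Li, 2016; Bubeck et al., 2017).

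The lower bound uses a resisting oracle (Nemirovski and Yudin, 1983), a wall in the spirit of Bubeck et al. (2019), and the sign-balancing potential of Spencer (1977). Lemma 7 is an analogue of the fact that a curve whose convex hull contains a unit ball has length at least of order $d^{3/2}$ (Bansal et al., 2023; Ghomi and Wenk, 2024).

### 1.2 Notation

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $e_1,\dots,e_d$ is the standard basis. We write $\Lambda=\log(4\kappa T)$. The symbols $O,\Omega$ hide absolute constants, and a tilde also hides powers of $\Lambda$.

### 1.3 Overview

Section 2 defines the model. Section 3 presents the algorithm, states all results, and proves Theorem 1. Section 4 proves the lower bound. The remaining short proofs are in the appendices.

## 2 Problem Setup

**Online Convex Optimization.** In round $t$ the adversary chooses $f_t$, knowing all earlier rounds. The player chooses $x_t$, possibly at random, and then sees $f_t$.

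**Assumption 1.** $\mathcal X\subseteq R\mathbb B$, and each $f_t:\mathbb R^d\to\mathbb R$ is convex and $G_f$-Lipschitz.

**Functional Constraints.** The action set is $\mathcal X=\{x:g(x)\le0\}$, where $g=\max_{l\le m}g^l$.

**Assumption 2.** Each $g^l:\mathbb R^d\to\mathbb R$ is convex and $G_g$-Lipschitz, and $g(0)\le-\alpha<0$.

The condition number is $\kappa=G_gR/\alpha\ge1$.

**Unreliable Feedback.** Each constraint comes with a subgradient selection $s^l(x)\in\partial g^l(x)$. Along with $x_t$ the player names an index $l$. A report on round $t$, labelled with $t$, arrives by the end of round $t+\tau$. It equals $(g^l(x_t),s^l(x_t))$, except in at most $C$ rounds, where it is arbitrary. The player knows $T,R,G_f,G_g,\alpha,\tau,C$ and $m$.

As is usual in searching with lies, the adversary may name the constraints and selections after the game, provided that they explain all but $C$ reports. Against a deterministic player this is equivalent to fixing them in advance.

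A player is *safe* if $g(x_t)\le0$ for all $t$, for every adversary and every outcome of the player's randomness.

## 3 Algorithm

By rescaling, we take $R=G_f=G_g=1$ and $\alpha=1/\kappa$ in the algorithm and its analysis. The parameters are

$$\rho=\frac1{2\kappa T},\qquad N=d\Lambda,\qquad \omega=\lceil200\Lambda\rceil,\qquad D=8\kappa\Lambda\omega,\qquad M=D(a+2db),$$

$$r=10^{-4}\min\Big\{\frac1{\sqrt N},\frac{\sqrt{a/b}}{d^{3/4}}\Big\},\qquad h=1000r\sqrt d,\qquad \gamma=\min\Big\{\sqrt{\frac NT},\frac r{64Da}\Big\},\qquad \eta=\gamma\sqrt N.$$

They satisfy

$$\gamma^2T\le N,\qquad \gamma Da\le \frac r{64},\qquad r\sqrt N\le10^{-4},\qquad h\le\frac1{10},\qquad \gamma hM\le10^{-6}.\tag{1}$$

The last inequality holds because $\gamma hM\le16r^2\sqrt d+32r^2d^{3/2}b/a$. We write $\mathcal X_\rho=\{x:g(x)\le-\rho\}$.

### 3.1 Description

**Measurements.** To *measure* a point, we play it $m(2C+1)\le2b$ times, naming each constraint $2C+1$ times, and wait for these reports. Majority votes give the true value of $g$ and a true subgradient.

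**Probes.** The routine $\mathrm{Probe}(p,q)$ tries to verify a target $q$ from a feasible point $p$, where $\delta=\|q-p\|\le1$. It succeeds at once if $\delta=0$. Otherwise it sets $p_0=(1-\delta)p$. For $i=0,1,\dots$ it measures $p_i$, obtaining $g(p_i)$ and a subgradient $s$, and applies the first rule that fits:

- If $g(p_i)>-\rho$, return the *cut* $\{u:\langle s,u-p_i\rangle\le0\}$.
- If $\|q-p_i\|\le|g(p_i)|$, return success.
- Otherwise, move a distance $|g(p_i)|$ toward $q$ to get $p_{i+1}$.

**Epochs.** We keep a convex set $\mathcal K\supseteq\mathcal X_\rho$ and an exponential-weights distribution on it. An epoch freezes the mean $c$ of this distribution and the symmetric square root $A$ of its covariance. A vector $S$ accumulates the negative cost gradients in these coordinates. The epoch is split into *stages*. Stage $k$ begins with $S=S_k$ and ends when $S$ has moved a distance $r$.

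**Scout and Resident.** In each round two agents propose an action, and a coin selects one. A play counts toward the measurement of the selected agent. An agent that is waiting for reports repeats its last proposal.

- The *scout* proposes $y_t$. In stage $k\ge1$ it runs $\mathrm{Probe}(c+8AS_{k-1},\,c+8AS_k)$ and then proposes $c+8AS_k$. In stage $0$ it proposes $c$.
- The *resident* proposes $z_t$. It first runs the $2d$ routines $\mathrm{Probe}(c,\,c\pm hAe_i)$ in lockstep: it makes the plays for one measurement of each unfinished probe, and then waits for all the reports. Once all have succeeded, it proposes $c$ until the current stage ends. Later stages are called *hedged*. In a hedged stage $k$ it proposes $c+1000A(S-S_k)$, using the current $S$.

The scout follows the costs with a lag and loses a little in every stage. The resident reacts at once inside a small verified polytope, and its profit covers that loss. The polytope itself is paid for by whichever event ends the epoch.

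This suggests where $5/4$ comes from. Following $1/r^2$ steps of length $r$ costs about $a/r$. Verifying $2d$ vertices at distance $r\sqrt d$ costs about $brd^{3/2}$. The two balance at $\sqrt{ab}\,d^{3/4}$, and converting to regret contributes another $\sqrt d$.

**Algorithm 1.** Set $\mathcal K=\mathbb B$. Repeat the following epoch until round $T$ is over.

1. Let $\mu$ have density proportional to $\exp\big(-\frac N2\|u\|^2-\eta\sum_sf_s(u)\big)$ on $\mathcal K$, where the sum is over past rounds. Compute its mean $c$ and covariance $A^2$.
2. *Opening.* Run $\mathrm{Probe}(0,c)$, with $y_t=z_t$ equal to its current point. If it returns a cut, go to step 4.
3. *Main part.* Set $S=S_0=0$ and $Y=0$, and begin stage $0$. In each round:
   - Play $z_t$ with probability $1/100$, and $y_t$ otherwise.
   - Take $\nabla_t\in\partial f_t(y_t)$ and let $\phi_t(u)=f_t(u)-f_t(y_t)-\langle\nabla_t,u-y_t\rangle$. Let $\hat z_t=c$ while the resident is probing, and $\hat z_t=z_t$ otherwise.
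   - Update $S\leftarrow S-\eta A\nabla_t$ and $Y\leftarrow Y+\eta\phi_t(\hat z_t)$.
   - If a probe has returned a cut, or $\|S\|\ge1/40$, or $Y\ge1$, go to step 4.
   - If $\|S-S_k\|\ge r$, set $S_{k+1}=S$ and begin stage $k+1$. Should the scout still be probing at this moment, abort and use $y_t=z_t=0$ in all remaining rounds.
4. Intersect $\mathcal K$ with any cut that was returned, and drop unfinished probes.

### 3.2 Guarantees

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 is safe and

$$\mathbb E[\mathrm{Reg}_T]\le G_fR\big(7\sqrt T+O(\kappa\Gamma\Lambda^3)\big).$$

A variant needs neither randomness nor access to the whole cost function.

**Theorem 2.** Under Assumptions 1 and 2, there is a safe deterministic player that sees only a subgradient of $f_t$ at $x_t$ and has

$$\mathrm{Reg}_T\le G_fR\Big(7\sqrt T+O\big(\kappa(ad+bd^{3/2})\Lambda^{5/2}\big)\Big).$$

The lower bound applies to every sequence of actions, and therefore to randomized players.

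**Theorem 3.** Let $\kappa\ge10$. There is an adversary with affine costs, obeying Assumptions 1 and 2, against which every play of the game either violates a constraint or has

$$\mathrm{Reg}_T=\Omega\Big(G_fR\min\big\{T,\ \sqrt{\kappa aT},\ \kappa\Gamma\Lambda^{-5/2}\big\}\Big).$$

**Corollary 1.** Let $\kappa\ge10$ and $T\ge a$. Let $\mathrm{Reg}^\star$ be the minimax expected regret of safe players, in units of $G_fR$.

1. If $\kappa$ is a constant, then $\mathrm{Reg}^\star=\tilde\Theta\big(\sqrt T+\min\{\sqrt{aT},\Gamma\}\big)$ for all $d,\tau,C,m$.
2. For every $\kappa\ge10$ and $T\ge\kappa\Gamma^2/a$, we have $\mathrm{Reg}^\star=\tilde\Theta(\sqrt T+\kappa\Gamma)$.
3. If $a\ge b\sqrt d$, both statements also hold for deterministic players with the constraints fixed in advance.

With delay alone, $\Gamma=\Theta(\tau d)$ once $\tau\ge\sqrt d$. Without delay, $\Gamma=\Theta(m(C+1)d^{5/4})$.

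**Remark 1.** These results concern information. We assume that the moments in step 1 are computed exactly, which is far more work than a Polyak step. The constants are not optimized.

### 3.3 Regret Analysis

We need two tools. Lemma 1 is proved in Section 3.4, and Fact 1 in Appendix B.

**Lemma 1.** Let $p\in\mathcal X$ and $\delta=\|q-p\|\le1$. Then $\mathrm{Probe}(p,q)$ has the following properties.

1. Every $p_i$ is feasible and within distance $\delta$ of $p$. Success implies $q\in\mathcal X$.
2. It makes at most $4\kappa\Lambda$ measurements.
3. A returned cut contains $\mathcal X_\rho$, and its interior omits $p$ or $q$. If $p=0$, its interior omits $q$.

**Fact 1.** In any epoch, write $u\sim\mu$ as $u=c+AZ$, and let $\mathcal E=c+\frac15A\mathbb B$. Then:

1. $\|A\|\le N^{-1/2}$.
2. Every closed halfspace that meets $\mathcal E$ has $\mu$-measure at least $1/6$.
3. $\mathbb E\,e^{\langle\theta,Z\rangle}\le e^{\|\theta\|^2}$ whenever $\|\theta\|\le1/8$.

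Suppose that a coin is tossed in every round. Let $\mathcal G$ be the event that each agent wins at least once in any $\omega$ consecutive rounds. It fails with probability at most $2Te^{-\omega/100}\le1/T$. Lemmas 2 and 3 are stated on $\mathcal G$.

By Lemma 1, a single probe ends within $4\kappa\Lambda(2b\omega+\tau)\le Da$ rounds. The resident's probes end within $4\kappa\Lambda(4db\omega+\tau)\le M$ rounds. The increment $v_t=-\eta A\nabla_t$ of $S$ has norm at most $\gamma$. So $S$ needs at least $r/\gamma\ge64Da$ rounds to move a distance $r$, and the algorithm never aborts.

Let $\bar x_t=0.99y_t+0.01z_t$. We first show that the two agents together outperform the center $c$, up to small terms.

**Lemma 2.** Suppose that the main part of an epoch has $n$ rounds and $\nu$ stages, and ends with the vector $S$. Then

$$\eta\sum_t\langle\nabla_t,c-\bar x_t\rangle\ge3\|S\|^2+\frac{\nu r^2}2-5\gamma^2n-10^{-6}.$$

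*Proof.* Let $\Delta_k$ be the sum of $v_t$ over stage $k$. Then $\|\Delta_k\|\le r+\gamma\le2r$, and $\|\Delta_k\|\ge r$ except possibly in the last stage.

The scout's probe in stage $k$ has $\delta\le16r/\sqrt N$, so its points are within $32r/\sqrt N$ of $c+8AS_k$. Hence, summing over the stage,

$$\eta\sum_t\langle\nabla_t,c-y_t\rangle\ge8\langle\Delta_k,S_k\rangle-32\gamma rDa\ge4\|S_k+\Delta_k\|^2-4\|S_k\|^2-4\|\Delta_k\|^2-\frac{r^2}2.$$

After weighting by $0.99$, the scout contributes at least $3\|S\|^2-\sum_k(4\|\Delta_k\|^2+r^2/2)$.

In a hedged stage $k$, with all sums taken within the stage,

$$\eta\sum_t\langle\nabla_t,c-z_t\rangle=1000\sum_{s<t}\langle v_s,v_t\rangle=500\Big(\|\Delta_k\|^2-\sum_t\|v_t\|^2\Big).$$

In unhedged stages $z_t=c$, apart from at most $M$ rounds in which $\|z_t-c\|\le h/\sqrt N$. After weighting by $0.01$, the resident contributes at least $5\sum_{k\text{ hedged}}\|\Delta_k\|^2-5\gamma^2n-\gamma hM/100$.

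Now collect the terms belonging to each stage. A hedged stage that is not the last gives $\|\Delta_k\|^2-r^2/2\ge r^2/2$. Any other stage gives at least $r^2/2-17r^2$, and there are at most $2+\gamma M/r$ of these. Finally, $34r^2+17\gamma rM+\gamma hM/100\le10^{-6}$ by (1) and $h\ge1000r$. ∎

Let $\bar f_t=0.99f_t(y_t)+0.01f_t(z_t)$ be the conditional expected cost of round $t$. Our potential is

$$W=\int_{\mathcal K}\exp\Big(-\frac N2\|u\|^2+\eta\sum_s\big(\bar f_s-f_s(u)\big)\Big)\,du,$$

where the sum is over past rounds.

**Lemma 3.** An epoch whose main part has $n$ rounds increases $\log W$ by at most $5\gamma^2n+10^{-5}$. If it reaches step 4, the increase is at most $5\gamma^2n$.

*Proof.* Let $W'$ and $\mathcal K'$ be the values at the end of the epoch. Then

$$\frac{W'}W=\mathbb E_{u\sim\mu}\Big[\mathbf 1_{\mathcal K'}(u)\exp\Big(\eta\sum_t\big(\bar f_t-f_t(u)\big)\Big)\Big],$$

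with the sum over the epoch. The opening adds at most $2\eta Da\le10^{-4}/32$ to the exponent.

In the main part, $\phi_t$ is convex, nonnegative and 2-Lipschitz, and

$$\bar f_t-f_t(u)=\langle\nabla_t,\bar x_t-c\rangle+\langle\nabla_t,c-u\rangle+0.01\phi_t(z_t)-\phi_t(u).$$

Multiply by $\eta$ and sum. Lemma 2 bounds the first term. The second sums to $\langle S,Z\rangle$, and the third to at most $0.01(Y+2\gamma hM)$. Put

$$\chi(u)=\mathbf 1_{\mathcal K'}(u)\exp\Big(-\eta\sum_t\phi_t(u)\Big)\in[0,1].$$

At the end of the epoch, $\|S\|\le1/40+\gamma\le1/16$ and $Y\le1+4\eta\le2$. Cauchy–Schwarz and Fact 1 give $\mathbb E[e^{\langle S,Z\rangle}\chi]\le e^{2\|S\|^2}\sqrt{\mathbb E\chi}$. Therefore

$$\log\frac{W'}W\le5\gamma^2n+5\cdot10^{-6}-\frac{\nu r^2}2-\|S\|^2+\underbrace{0.01Y+\tfrac12\log\mathbb E\chi}_{Q}.\tag{2}$$

By convexity, $\phi_t\ge\phi_t(\hat z_t)$ on a closed halfspace containing $\hat z_t\in\mathcal E$. Thus $\eta\sum_t\phi_t\ge Y\pi$, where $\pi$ is a convex combination of indicators of such halfspaces. We have $0\le\pi\le1$ and, by Fact 1, $\mathbb E\pi\ge1/6$. Since $e^{-Y\pi}\le1-(1-e^{-Y})\pi$ and $Y\le2$,

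$$\mathbb E\chi\le1-\frac{1-e^{-Y}}6\le e^{-0.07Y}.$$

Hence $Q\le-Y/40\le0$, which proves the first claim.

All probe endpoints lie in $\mathcal E$, except possibly the starting point $0$ of the opening. By Lemma 1 and Fact 1, a cut therefore removes measure at least $1/6$. In that case $Q\le0.02+\frac12\log\frac56\le-0.07$. So each of the three ways of reaching step 4 gives $Q-\|S\|^2\le-1/1600$, which proves the second claim. ∎

**Proof of the regret bound in Theorem 1.** Let $x^\star\in\mathcal X$ minimize the total cost, and put $\overline{\mathrm{Reg}}=\sum_t(\bar f_t-f_t(x^\star))$. Each coin is independent of the past and of $f_t$, so $\mathbb E[\mathrm{Reg}_T]=\mathbb E[\overline{\mathrm{Reg}}]$.

The ball of radius $\rho$ around $(1-1/T)x^\star$ lies in $\mathcal X_\rho\subseteq\mathcal K$, and its points are within $2/T$ of $x^\star$. So the final potential is at least

$$\rho^d\,\mathrm{vol}(\mathbb B)\exp\big(-N/2+\eta(\overline{\mathrm{Reg}}-2)\big).$$

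On $\mathcal G$, Lemma 3 bounds it by $\mathrm{vol}(\mathbb B)\exp(5\gamma^2T+10^{-5})$. Using $\rho^{-d}\le e^N$ and (1), we get

$$\overline{\mathrm{Reg}}\le2+\frac{7N}\eta=2+\frac{7\sqrt N}\gamma.\tag{3}$$

Here $\sqrt N/\gamma=\max\{\sqrt T,\,64Da\sqrt N/r\}\le\sqrt T+O(\kappa\Gamma\Lambda^3)$. Outside $\mathcal G$ we have $\overline{\mathrm{Reg}}\le2T$, which adds at most 2 to the expectation. ∎

### 3.4 Feasibility Analysis

**Proof of Lemma 1.** Assume $\delta>0$. Convexity gives $g(p_0)\le-\delta/\kappa$. A step of length at most $|g(p_i)|$ from a feasible $p_i$ stays feasible, because $g$ is 1-Lipschitz. All the $p_i$ lie on the segment $[p_0,q]$, whose endpoints are within $\delta$ of $p$. This proves part 1.

Let $p^\star$ be the last feasible point of the segment. Since $\|p^\star-p_0\|\le2\delta$, convexity gives $g(p_i)\le-\|p^\star-p_i\|/(2\kappa)$. Each step therefore shrinks the distance to $p^\star$ by a factor $1-1/(2\kappa)$ or better. If $p_{i+1}$ is defined, then

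$$\rho\le\|p_{i+1}-p_i\|\le\|p^\star-p_i\|\le2e^{-i/(2\kappa)},$$

so $i\le2\kappa\Lambda$. There are at most $2\kappa\Lambda+2\le4\kappa\Lambda$ measurements, which proves part 2.

Suppose that a cut is returned at $p_i$. For $u\in\mathcal X_\rho$ we have $\langle s,u-p_i\rangle\le g(u)-g(p_i)<0$. In particular, $0$ lies in the interior of the cut. The boundary point $p_i$ is a convex combination of $0$, $p$ and $q$, so these three points are not all interior. This proves part 3. ∎

**Proof of safety in Theorem 1.** Every probe has $\delta\le1$ and starts from $0$ or from the target of a successful probe. By induction and Lemma 1, all probe points and verified targets are feasible.

The only other proposals are $0$ and the resident's points $c+1000A(S-S_k)$. When such a point is proposed, $\|S-S_k\|<r$, so $1000(S-S_k)$ has $\ell_1$-norm at most $h$. The point is thus a convex combination of the verified points $c\pm hAe_i$. This argument does not use $\mathcal G$. ∎

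## 4 Lower Bound

We now prove Theorem 3. We take $G_g=1$ and choose $R$ and $G_f$ as convenient; rescaling gives the general case. Symbols specific to Algorithm 1 are reused with new meanings. Let

$$B=\lfloor\kappa/10\rfloor a\in[\kappa a/20,\ \kappa a/10].$$

### 4.1 Certified Actions

The adversary always uses the full delay. It answers for all $m$ constraints with a single *working function* $g$, which it may revise as long as earlier answers stay true.

Put $x_0=0$. For an affine function $\psi$, define the *reach* of $x_i$ as

$$\psi^+(x_i)=\psi(x_i)-g(x_i)\|\nabla\psi\|.$$

Call $x_t$ *certified* if $g(x_t)\le0$ and, for every affine $\psi$, the inequality $\psi^+(x_i)\ge\psi(x_t)$ holds for $i=0$ or for at least $b$ rounds $1\le i\le t-\tau-1$.

**Lemma 4.** The adversary can make the first uncertified action infeasible.

*Proof.* If $g(x_t)>0$, it commits to $g$. Otherwise the second condition fails for some $\psi$. This $\psi$ is not constant, so we may assume $\|\nabla\psi\|=1$.

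Fewer than $m(C+1)$ rounds with delivered reports have reach at least $\psi(x_t)$. So some constraint $l$ was named in at most $C$ of them. Among $x_0$ and the rounds with delivered reports, let $z$ be the largest reach that is below $\psi(x_t)$. The adversary commits to $g^l=\max\{g,\psi-z\}$ and keeps the other constraints equal to $g$.

Wherever the reach is at most $z$, we have $g^l=g$, and subgradients of $g$ are subgradients of $g^l$. So the assumptions hold and at most $C$ delivered reports are false. Pending and future reports are given truthfully. Finally, $g^l(x_t)>0$. ∎

From now on we assume that all actions are certified. Taking the earliest of the $b$ rounds gives, for every $t\ge1$ and affine $\psi$,

$$\psi(x_t)\le\psi^+(x_i)\quad\text{for some }i\text{ with }i=0\text{ or }1\le i\le t-a.\tag{4}$$

This settles the small cases. Take $g(x)=(\|x\|-1)/\kappa$. Use the cost $-\langle e_1,x\rangle$ for $\min\{T,B\}$ rounds and zero afterwards. For $t\le B$, at most $\kappa/10$ applications of (4) lead back to $x_0$, so $\langle e_1,x_t\rangle\le1/10$. The regret is at least $0.9\min\{T,B\}$. Since $\Gamma\le2ad^{5/4}$, this proves Theorem 3 if $T<B$ or $d<136\Lambda^2$. Assume that neither holds.

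### 4.2 Construction

Set

$$\varepsilon=2\sqrt{\frac\Lambda d}\le\frac12,\qquad K^\star=\frac d{136\Lambda^2}\ge1,\qquad n^\star=\max\Big\{\frac1{16\varepsilon^2},\frac{bd}{32a\varepsilon}\Big\}\ge1,$$

$$K=\lfloor\min\{K^\star,T/B\}\rfloor,\qquad n=\lfloor\min\{n^\star,T/(BK)\}\rfloor,\qquad h=\frac1{2\varepsilon\sqrt n},\qquad L=\sqrt{17K}.$$

The game has $K$ *phases*, each made of at most $n$ *blocks* of $B$ rounds. Any remaining rounds have zero cost. Write $x=(y-L,w)$ with $y\in\mathbb R$ and $w\in\mathbb R^{d-1}$.

**Subspaces.** Let $V_0=\mathbb R^{d-1}$ and $u_0=0$. At the start of phase $j$, the adversary picks a unit vector $p_j\in V_{j-1}\cap u_{j-1}^\perp$ and sets $V_j=V_{j-1}\cap\{u_{j-1},p_j\}^\perp$. Let $P_j$ be the orthogonal projection onto $V_j$. For a round $t$ of phase $j$, let $\sigma_t=P_jw_t/\|P_jw_t\|$, or $\sigma_t=0$ if $P_jw_t=0$.

**Constraints.** The working function in phase $j$ is

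$$g(x)=\frac2\kappa\max\{F_j(w)-y,\ \|x\|-2L\},$$

$$F_j(w)=\max\Big\{0,\ \ \|P_jw\|-2,\ \ \max_{i\le j}\langle p_i,w\rangle-4,\ \ \max_{t\text{ before phase }j}\langle\sigma_t,w\rangle-2\Big\}.$$

After phase $K$ the adversary commits to a final function. It is obtained by replacing $\|P_Kw\|-2$ with the pieces $\langle\sigma_t,w\rangle-2$ from that phase. All these functions satisfy the assumptions with $R=2L$ and $\alpha=R/\kappa$.

**Costs.** Within phase $j$, write

$$\xi=P_jw,\qquad H=4y+8-2\langle p_j,w\rangle,$$

and let $\xi_i,H_i$ be their values at $x_i$. The phase starts with $u_j=0$ and a subspace $U=\{0\}$.

Before each block, the adversary picks a unit vector $v\in V_j\cap U^\perp\cap u_j^\perp$ and adds $v/\sqrt n$ to $u_j$. Throughout the block it uses the cost

$$f_t=2H-\langle v,\xi\rangle,$$

whose gradient has norm $G_f=9$. After each round $t$, it adds $\xi_t$ to the span of $U$ if $\mathrm{dist}(\xi_t,U)>H_t+h$. The phase ends after $n$ blocks, or after the first block that leaves $\dim U\ge d/4$.

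**Choice of Directions.** Each $p_j$ and each $v$ is picked from a subspace $E$ of dimension at least $d-2K-d/4-1\ge d/2$. For a uniform unit vector $v\in E$ and a fixed vector $\zeta$,

$$\Pr\big(|\langle v,\zeta\rangle|>\varepsilon\|P_E\zeta\|\big)\le2e^{-\varepsilon^2\dim(E)/2}\le2e^{-\Lambda},$$

where $P_E$ projects onto $E$ (Ball, 1997, Lemma 2.2). Since $4Te^{-\Lambda}<1$, the adversary can pick a vector with

$$|\langle v,\sigma_i\rangle|\le\varepsilon\quad\text{and}\quad|\langle v,w_i\rangle|\le\varepsilon\|P_Ew_i\|\quad\text{for all earlier rounds }i,\tag{5}$$

and likewise for $p_j$.

The sign is still free. Call the vectors $4p_j$ and $v/\sqrt n$ *increments*. Let $X_i$ be the inner product of $\sigma_i$ with the sum of the increments chosen so far after round $i$, with $X_i=0$ if there are none. The adversary takes the sign that makes $\sum_{i\le T}e^{2\Lambda X_i}$ smaller.

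### 4.3 Analysis

The comparator is $x^\star=(-L,w^\star)$, where $w^\star=\sum_{j\le K}(4p_j+u_j)$.

**Lemma 5.** The reports can be chosen so that they stay true under all revisions. The point $x^\star$ is feasible for the final function.

*Proof.* Every piece introduced after phase $j$ is at most $\|P_jw\|-2$ everywhere, so revisions never increase $g$. For a round $t$ of phase $j$, the piece $\|P_jw\|-2$ has the tangent $\langle\sigma_t,w\rangle-2$ at $w_t$, and this tangent is kept forever. So $g(x_t)$ is attained by a convex minorant that is kept forever. The adversary reports its value and a subgradient, repeating the old report if a point is played again. Such reports stay true.

The vectors $p_1,u_1,\dots,p_K,u_K$ are mutually orthogonal, and $\|u_j\|\le1$ at all times. Hence $\|w^\star\|\le L$ and $\langle p_j,w^\star\rangle=4$. It remains to show that $\langle\sigma_t,w^\star\rangle\le2$.

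By (5) and averaging over the two signs, an increment of length $\lambda$ multiplies $\sum_ie^{2\Lambda X_i}$ by at most $\cosh(2\Lambda\varepsilon\lambda)\le e^{2\Lambda^2\varepsilon^2\lambda^2}$. The squared lengths sum to at most $17K$. So at the end

$$2\Lambda X_t\le\log T+34\Lambda^2\varepsilon^2K\le2\Lambda.$$

If $t$ is in phase $j$, the increments chosen before round $t$ contribute $\langle\sigma_t,u_j\rangle\le1$, with $u_j$ taken at that time. The later ones contribute $X_t\le1$. ∎

Fix a phase $j$. All actions up to its end, and $x_0$, satisfy $y_i\ge F_j(w_i)$. This gives

$$H_i\ge2y_i\ge0,\qquad |g(x_i)|\le H_i/\kappa,\qquad \|\xi_i\|\le2+H_i/2.\tag{6}$$

Actions from earlier phases also satisfy $\|P_{j-1}w_i\|\le2+y_i$, which bounds both $\|\xi_i\|$ and $\langle p_j,w_i\rangle$. Therefore

$$\|\xi_i\|\le H_i/2\quad\text{for }i=0\text{ and for all rounds before phase }j.\tag{7}$$

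For a unit vector $q\in V_j$, let $\psi_{q,\beta}=\langle q,\xi\rangle-\beta H$. When $0\le\beta\le1$ its gradient has norm at most 5, so by (6),

$$\psi_{q,\beta}^+(x_i)\le\psi_{q,\beta}(x_i)+\frac{5H_i}\kappa=\psi_{q,\beta-5/\kappa}(x_i).\tag{8}$$

The next lemma says that a block is too short for the player to exploit its direction.

**Lemma 6.** In every round of the phase, $f_t(x_t)\ge H_t-\varepsilon h$.

*Proof.* Let $v$ be the direction of the block containing $t$. Starting from $\psi_{v,1}(x_t)$, apply (4) and (8) repeatedly. Each application lowers $\beta$ by $5/\kappa$ and moves back at least $a$ rounds, or to $x_0$. After at most $\lfloor\kappa/10\rfloor$ applications we reach an index $i$ before the block. As $H_i\ge0$, we get $\psi_{v,1}(x_t)\le\psi_{v,1/2}(x_i)$.

When $v$ was chosen, $\mathrm{dist}(\xi_i,U)\le H_i+h$, either by the update rule for $U$ or by (7). So (5) gives $\langle v,\xi_i\rangle\le\varepsilon(H_i+h)$. Since $\varepsilon\le1/2$, we have $\psi_{v,1/2}(x_i)\le\varepsilon h$. The claim follows from $f_t=H-\psi_{v,1}$. ∎

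The player could instead verify many directions in advance. The last lemma shows that each direction must be paid for separately.

**Lemma 7.** At the end of the phase, $\sum_tH_t\ge\kappa bh\dim(U)/40$, where the sum is over the phase.

*Proof.* Suppose that $U$ is enlarged in rounds $t_1<t_2<\cdots$. Let $q_l$ be the normalized component of $\xi_{t_l}$ orthogonal to the previous $U$. These vectors are orthonormal. Define

$$I_l=\{i<t_l:\ \langle q_l,\xi_i\rangle>(H_i+h)/2\}.$$

By (7), $I_l$ contains only rounds of the current phase.

Let $\psi=\psi_{q_l,1}$, so that $\psi(x_{t_l})>h$ and $\psi^+(x_0)\le0$. For $z\in(h/2,h)$, consider the first action with $\psi>z$. It is certified, so at least $b$ earlier rounds $i$ satisfy

$$\psi(x_i)\le z<\psi^+(x_i).$$

By (8) and $\kappa\ge10$, these rounds lie in $I_l$, and each interval $[\psi(x_i),\psi^+(x_i))$ has length at most $5H_i/\kappa$. Integrating over $z$ gives

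$$\sum_{i\in I_l}H_i\ge\frac{\kappa bh}{10}.$$

Just after round $i$ we have $\mathrm{dist}(\xi_i,U)\le H_i+h$, and all later $q_l$ are orthogonal to that $U$. By Bessel's inequality, $i$ belongs to at most four sets $I_l$. Summing over $l$ proves the lemma. ∎

**Proof of Theorem 3.** Suppose that phase $j$ has $n'$ blocks. At $x^\star$ we have $H=0$, so its cost over the phase is

$$-B\sqrt n\,\langle u_j,w^\star\rangle=-B\sqrt n\,\|u_j\|^2=-\frac{Bn'}{\sqrt n}.$$

By Lemma 6 and $\varepsilon h=1/(2\sqrt n)$, the regret against $x^\star$ in this phase is at least

$$\sum_tH_t+\frac{Bn'}{2\sqrt n}.$$

If $n'=n$, this is at least $B\sqrt n/2$. Otherwise $\dim U\ge d/4$. By (6), $U$ can grow only if $h<2$, that is, if $n>1/(16\varepsilon^2)$. Since $n\le n^\star$, we then have $n\le bd/(32a\varepsilon)$, and Lemma 7 gives

$$\sum_tH_t\ge\frac{\kappa bd}{320\,\varepsilon\sqrt n}\ge\frac{\kappa a\sqrt n}{10}\ge B\sqrt n.$$

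Every phase therefore contributes at least $B\sqrt n/2$. With $G_fR=18\sqrt{17K}$ and $Kn\ge\frac14\min\{T/B,K^\star n^\star\}$, we obtain

$$\frac{\mathrm{Reg}_T}{G_fR}\ge\frac{B\sqrt{Kn}}{150}\ge\frac1{300}\min\big\{\sqrt{BT},\ B\sqrt{K^\star n^\star}\big\}.$$

Finally, $B\ge\kappa a/20$ and $B\sqrt{K^\star n^\star}=\Omega(\kappa\Gamma\Lambda^{-3/2})$. ∎

**Remark 2.** With $K=1$, the point $x^\star$ is already feasible for the first working function, so no revision is needed. A player that is safe for all fixed constraints must still play certified actions: otherwise the instance of Lemma 4 defeats it for the same random bits. So, for safe randomized players and constraints fixed in advance, Theorem 3 holds with $\Gamma/\sqrt d$ in place of $\Gamma$.

## 5 Conclusion

Feasibility in every round survives late, false and incomplete constraint feedback at an additive cost in regret, and against an adaptive adversary we have determined that cost up to logarithms. Three gaps remain:

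- For deterministic players, the exponent of $d$ in the cost of corruptions lies between $5/4$ and $3/2$.
- For randomized players and constraints fixed in advance, our bounds on the overhead differ by a factor $\sqrt d$.
- For $T<\kappa\Gamma^2/a$, we have not determined the dependence on $\kappa$.

## References

Aggarwal, V. (2026a). Constrained online learning with noisy constraint values. arXiv:2609.06921.

Aggarwal, V. (2026b). Sharp oracle–regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254.

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.

Bansal, N., Kuszmaul, J., and Kuszmaul, W. (2023). A nearly tight lower bound for the $d$-dimensional cow-path problem. *Information Processing Letters*.

Bertsimas, D. and Vempala, S. (2004). Solving convex programs by random walks. *Journal of the ACM*.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*.

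Bubeck, S., Lee, Y. T., and Eldan, R. (2017). Kernel-based methods for bandit convex optimization. *STOC*.

Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y., and Sidford, A. (2019). Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.

Chaudhary, S. and Kalathil, D. (2022). Safe online convex optimization with unknown linear safety constraints. *AAAI*.

Ghomi, M. and Wenk, J. (2024). Shortest closed curve to contain a sphere in its convex hull. *Bulletin of the London Mathematical Society*.

Hart, J. C. (1996). Sphere tracing: a geometric method for the antialiased ray tracing of implicit surfaces. *The Visual Computer*.

Hazan, E., Agarwal, A., and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*.

Hazan, E. and Li, Y. (2016). An optimal algorithm for bandit convex optimization. arXiv:1603.04350.

Hutchinson, S. and Alizadeh, M. (2025). Constrained online convex optimization with Polyak feasibility steps. *ICML*. arXiv:2502.13112.

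Hutchinson, S., Chen, T., and Alizadeh, M. (2024). Optimistic safety for online convex optimization with unknown linear constraints. arXiv:2403.05786.

Joulani, P., György, A., and Szepesvári, C. (2013). Online learning under delayed feedback. *ICML*.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*.

Lykouris, T., Mirrokni, V., and Paes Leme, R. (2018). Stochastic bandits robust to adversarial corruptions. *STOC*.

Mahdavi, M., Jin, R., and Yang, T. (2012). Trading regret for efficiency: online convex optimization with long term constraints. *JMLR*.

Mhammedi, Z. (2024). Online convex optimization with a separation oracle. arXiv:2410.02476.

Nedić, A. (2011). Random algorithms for convex minimization problems. *Mathematical Programming*.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

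Rivest, R., Meyer, A., Kleitman, D., Winklmann, K., and Spencer, J. (1980). Coping with errors in binary search procedures. *Journal of Computer and System Sciences*.

Spencer, J. (1977). Balancing games. *Journal of Combinatorial Theory, Series B*.

Sridharan, K. and Yoo, S. W. W. (2024). Online learning with unknown constraints. arXiv:2403.04033.

Weibel, J., Gaillard, P., Koolen, W., and Taylor, A. (2026). An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845.

Weinberger, M. and Ordentlich, E. (2002). On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*.

Yu, H., Neely, M., and Wei, X. (2017). Online convex optimization with stochastic constraints. *NeurIPS*.

Zhang, W. (2026). Data-dependent regret and Polyak corrections for constrained online convex optimization. arXiv:2607.25480.

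Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A: Extension of Prior Work to Unreliable Feedback

We use Corollary 1 of Hutchinson and Alizadeh (2025), together with their Remark 1 on Slater's condition. Under our assumptions and with exact immediate feedback, these give a deterministic safe player with regret $O(\kappa^3G_fR\sqrt n)$ over $n$ rounds.

Divide time into blocks of $2b+\tau\le2a$ rounds. Hold one action per block, measure it, and give that player the result together with the average cost of the block. This is safe, and for $T\ge a$ its regret is $O(\kappa^3G_fR\sqrt{aT})$.

## Appendix B: Missing Proofs

### B.1 Proof of Fact 1

The set $\mathcal K\supseteq\mathcal X_\rho$ has nonempty interior, so $A$ is invertible. A density equal to $e^{-N\|u\|^2/2}$ times a log-concave function has covariance at most $I/N$ (Brascamp and Lieb, 1976). This is part 1.

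The projection $X$ of $Z$ on a unit vector is log-concave, with mean 0 and variance 1. Any such variable has $\Pr(X\ge0)\ge1/e$, density at most 1, and $\Pr(|X|>x)\le e^{1-x}$ (Lovász and Vempala, 2007, Section 5). Thus $\Pr(X\ge1/5)\ge1/e-1/5>1/6$, which is part 2.

The tail bound gives $\mathbb E|X|^k\le e\,k!$. So for $0\le s\le1/8$,

$$\mathbb Ee^{sX}\le1+\frac{s^2}2+e\sum_{k\ge3}s^k\le1+s^2\Big(\frac12+\frac e7\Big)\le e^{s^2}.$$

This is part 3. ∎

### B.2 Proof of Theorem 2

Modify Algorithm 1 in three ways.

- Assign the rounds of the main part alternately to the two agents. If the owner of a round needs a play for a measurement, play its proposal. Otherwise play $\bar x_t$, which is feasible by convexity.
- Replace $f_t$ everywhere by $\langle\nabla_t,\cdot\rangle$, where $\nabla_t\in\partial f_t(x_t)$. The regret for these linear costs bounds the true regret, and now $\phi_t=0$.
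- Take $\omega=2$, $r=10^{-4}/\sqrt N$, and $\gamma=\min\{\sqrt{N/T},\ r/(64Da),\ r^2/(2Db)\}$. The other parameters keep their formulas.

The conditions (1) hold, since $\gamma hM\le rh/64+dr^2h$. The timing bounds hold surely, and Lemma 2 is unchanged.

Define $W$ using the actual cost $\langle\nabla_t,x_t\rangle$ in place of $\bar f_t$. In the main part, each measurement play adds at most

$$\eta\|y_t-z_t\|\le\gamma\big(\tfrac15+32r+h\big)\le\gamma$$

to the right side of (2). There are at most $Db(\nu+2d)$ such plays in an epoch, so they add at most $\nu r^2/2+10^{-8}$ in total. The term $-\nu r^2/2$ in (2) cancels the first part, so Lemma 3 still holds. Hence (3) bounds the actual regret. Finally,

$$\frac{\sqrt N}\gamma\le\sqrt T+O\big(DaN+DbN^{3/2}\big),$$

with $D=16\kappa\Lambda$ and $N=d\Lambda$. ∎

### B.3 Proof of Corollary 1

On the unit ball, the costs $\pm\langle e_1,x\rangle$ with independent fair signs force expected regret $\Omega(\sqrt T)$. Combine this with Theorem 3. If $T\ge a$, then $\min\{T,\sqrt{\kappa aT}\}\ge\sqrt{aT}$. If $T\ge\kappa\Gamma^2/a$, the same minimum is at least $\kappa\Gamma$. This gives both lower bounds.

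The upper bounds follow from Theorem 1 and Appendix A. When $a\ge b\sqrt d$, we have $ad+bd^{3/2}\le2\Gamma$, so Theorem 2 can replace Theorem 1. ∎
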